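# Learning Arbitrary Circuits from Concept Drift by Error-Correcting Pool Renewal

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming ensembles are usually measured against an oracle that restarts learning at every change point. We show that drift reveals structure that no efficient restarted learner can find. Suppose the regression function is a weighted sum of the gates of an unknown Boolean circuit, and the weights drift in a nondegenerate way, even by an inverse-polynomial amount. The learner sees one noisy scalar label per example. It never sees the gates, the weights, or the change points. We give a one-pass, polynomial-time pool-renewal rule that learns every such circuit, at any depth and under any input distribution. The final pool represents each gate linearly, with small error at every point of an explicit set of probability $1-\varepsilon$. The proof is an error-correction argument: each renewal squares the pool's error, although the algorithm never identifies a gate. Online weighting then gives a dynamic-regret bound against the Bayes predictor. If one-way functions exist, there are streams on which our average excess loss vanishes while that of every efficient restart oracle stays constant. The result covers tree ensembles of unbounded depth, stacked trees, and finite automata.

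## 1 Introduction

Data-stream methods treat drift as a cost. Adaptive Random Forests [Gomes et al., 2017] keep a pool of models, reweight it, and replace its members with learners started from scratch. Amoukou et al. [2026] organize this design around two problems, weighting and renewal, and compare their forest with an oracle restarted at each change point. Their weighting guarantee is unconditional. Their end-to-end guarantee assumes that the pool contains models nearly as good as the oracle's.

Even under that assumption, the benchmark can be weak. When the concept is complex, no efficient fresh learner is accurate, and neither is the restart oracle. The experiments of Amoukou et al. suggest another route. Most of their gain comes from reweighting existing trees, as one would expect if structure persists while the values attached to it move. We ask whether that movement can be used to find the structure.

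We prove that it can, for every Boolean circuit whose gate values drift. Our renewal rule builds challengers from products of incumbents and keeps the combinations whose correlation with the label persists from one round to the next. This yields a guarantee on pool quality from a condition on the drift, with no assumption about a base learner.

## 2 Related works and contributions

**Learning under drift.** Tracking results extend stationary learning guarantees to moving targets and pay for the movement [Helmbold and Long, 1994, Hazan and Seshadhri, 2009, Ma et al., 2026]. They inherit the computational limits of stationary learning. The classical distribution-free algorithm for size-$m$ decision trees takes time $d^{O(\log m)}$ [Ehrenfeucht and Haussler, 1989]. Circuits, automata, and DNF formulas are hard to learn under cryptographic assumptions [Goldreich et al., 1986, Kearns and Valiant, 1994, Daniely and Vardi, 2021].

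**Helpful data.** Smoothed product inputs [Kalai et al., 2009] and random-walk inputs [Bshouty et al., 2005, Cornacchia et al., 2026] make DNF formulas or juntas learnable, but restrict the input distribution. Earlier results for general circuits need more help. Rivest and Sloan [1988] have a teacher present the gates one at a time. Malach [2024] and Daniely [2026] observe all intermediate labels on every example, and the latter allows polynomial threshold gates, which are more general than ours. Medvedev et al. [2026] use a training distribution that encodes the target. We observe a single noisy mixture of the gates, with unknown and changing coefficients.

**Shared representations.** Our drift condition is a temporal form of task diversity. The general nonlinear theory of Tripuraneni et al. [2020] is statistical and relies on empirical risk minimization. Efficient nonlinear results, such as Collins et al. [2024], concern special input distributions and shallow models. Hyvärinen and Morioka [2016] use non-stationarity to obtain identifiability.

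**Borrowed tools.** Layerwise polynomial features go back to Ivakhnenko [1971] and Livni et al. [2013]. Lagged second moments and products of two labels from one task appear in Molgedey and Schuster [1994] and Kong et al. [2020]. Rivest and Sloan [1988] use abstention to stop errors from compounding, and Strehl and Littman [2007] abstain in linear regression. Converting mean-square error to pointwise error costs a square root of the dimension [Lattimore et al., 2020]. We pay that cost with the majority-of-three polynomial of von Neumann [1956].

**Our contribution.**

1. **Renewal.** We learn circuits of arbitrary depth in polynomial time from drift (Theorem 6.2). The new step is to correct errors on gates whose positions in the learned representation are unknown.
2. **Prediction.** We bound the loss relative to the Bayes predictor, without knowing the speed of the drift or when the structure changes (Theorem 6.3).
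3. **Limits.** We separate this guarantee from all efficient restart oracles. We also give statistical-query lower bounds for the two main restrictions of the model (Theorems 7.1 and 7.2).

## 3 A framework for drifting structure

At round $t$ the learner observes $x_t\in\{0,1\}^d$, predicts $\hat y_t$, and observes $y_t\in[-1,1]$. The input bits may be the answers to any $d$ candidate splits. The pairs $(x_t,y_t)$ are independent, and their laws are fixed in advance. Random drift is handled by conditioning on it. Write $f_t(x)=\mathbb E[y_t\mid x_t=x]$ and $\operatorname{sym}(X)=(X+X^\top)/2$. Unmarked norms are Euclidean or operator norms.

**Definition 3.1 (Hierarchy).** Let $\Delta,r,A\ge1$. A $(\Delta,r,A)$-*hierarchy* is a nonempty set $\mathcal C$ of functions $c:\{0,1\}^d\to\{0,1\}$, called *nodes*, with levels in $\{1,\dots,\Delta\}$. Each node equals a polynomial $Q_c$ of degree at most $r$ in the input bits and the nodes of lower level. The absolute values of the coefficients of $Q_c$ sum to at most $A$.

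The gates of a depth-$\Delta$ circuit of fan-in $r$ form a $(\Delta,r,3^r)$-hierarchy.

A *window* $I$ consists of $L\ge2$ consecutive rounds. Let $D_I$ be the average of its covariate laws. For $g:\{0,1\}^d\to\mathbb R$, put $\Lambda_t(g)=\mathbb E[y_tg(x_t)]$.

**Definition 3.2 (Exciting window).** The window $I$ is $(N,\lambda)$-*exciting* for $\mathcal C$ if the functionals $\Lambda_t$, $t\in I$, span a space of dimension at most $N$, and

$$
\frac1{L-1}\sum_{t,t+1\in I}\Lambda_t(g)\Lambda_{t+1}(g)\ \ge\ \lambda\,\big(\mathbb E_{D_I}[cg]\big)^2
\qquad\text{for all } c\in\mathcal C \text{ and all } g. \tag{1}
$$

**The main case.** Suppose $N$ of the nodes carry values:

$$
x_t\sim D,\qquad f_t=\sum_{j=1}^N\theta_{t,j}c_j,\qquad \theta_t\in[-1,1]^N. \tag{2}
$$

Excitation then follows from a condition that involves neither $D$ nor the wiring. Define

$$
\Gamma_I=\frac1{L-1}\sum_{t,t+1\in I}\operatorname{sym}(\theta_t\theta_{t+1}^\top).
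$$

**Proposition 3.3 (Drift is exciting).** *Assume (2).*

*(a) If $\Gamma_I\succeq\lambda_0\mathrm{Id}$ and every node is a sum of at most $s$ distinct members of $c_1,\dots,c_N$, then $I$ is $(N,\lambda_0/s)$-exciting.*

*(b) Let $\theta_t=\mu_t+\xi_t$, where $\mu_t$ is any deterministic path with $\|\mu_{t+1}-\mu_t\|\le\sigma$. Let the coordinates of $\xi_t$ be independent stationary Markov chains on $\{\pm\sigma\}$ that flip with probability $\nu\in(0,1/4]$. Then $\Gamma_I\succeq(\sigma^2/8)\mathrm{Id}$ except with probability $192N^2/(\nu\sigma^4L)$.*

The path $\mu_t$ may be constant and may encode a cryptographically hard function. A small flicker around it is enough.

## 4 Error-correcting renewal

Two obstacles arise. First, drift exposes only the span of the nodes. An $N$-dimensional space can contain $2^N$ Boolean functions, so we cannot list the plausible gates. Second, layerwise regression may multiply the error at each level, which would cost exponentially many samples in the depth. Rounding each estimated gate would stop this growth, but we do not know which directions are gates.

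We therefore include enough polynomial features to express the rounding of *every* direction. Fix $N,\Delta,r,A$ and $\varepsilon\in(0,1]$, and set

$$
Z=1+d+\frac{2N\Delta}{\varepsilon},\quad p=(1+d+N)^{3r},\quad M=\sqrt{\frac{2p\Delta}{\varepsilon}},\quad \eta=\frac1{20rAM},\quad \rho=\frac{\eta^4}{2\cdot25^r}.
$$

A *pool* is a map $h:\{0,1\}^d\to\mathbb R^N$ together with a *trusted set* $G$. Start from $h_0=0$ and $G_0=\{0,1\}^d$. Generation $k$ uses a fresh window $I$:

1. **Candidates.** Form $\phi(x)=\mathbf 1\{x\in G_{k-1}\}\,(1,x,h_{k-1}(x))^{\otimes3r}\in\mathbb R^p$.
2. **Moments.** Accumulate
$$
\widehat\Sigma=\frac1L\sum_{t\in I}\phi(x_t)\phi(x_t)^\top,\qquad
\widehat\Omega=\frac1{L-1}\sum_{t,t+1\in I}y_ty_{t+1}\operatorname{sym}\big(\phi(x_t)\phi(x_{t+1})^\top\big).
$$
3. **Selection.** Put $W=(\widehat\Sigma+\rho\,\mathrm{Id})^{-1/2}$ and $\psi=W\phi$. Let the columns of $V$ be orthonormal eigenvectors for the $N$ largest eigenvalues of $W\widehat\Omega W$. Set $h_k=V^\top\psi$.
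4. **Trust.** Set $G_k=\{x\in G_{k-1}:\|\psi(x)\|\le M,\ \|h_k(x)\|^2\le2N\Delta/\varepsilon\}$.

Storing $W$ and $V$ for each generation allows evaluation at any $x$. For $\Delta$ generations, the memory and the arithmetic per round are $Z^{O(r)}$, counting an eigendecomposition as polynomial time.

## 5 Weighting and geometric scheduling

The window length needed for excitation is unknown, so we run all scales $L\in\{2,4,8,\dots\}$ up to the horizon $T$.

**Lifecycle.** Scale $L$ divides time into *cycles* of $\Delta$ windows of length $L$. During each cycle it trains a challenger pool through $\Delta$ generations, starting from $h_0$. The pool completed in the preceding cycle is the incumbent. The first incumbent is zero.

**Weighting.** For incumbent $(h,G)$, put $\bar h=h\mathbf 1_G$. Starting from $w=0$ in each cycle, predict and update by

$$
\tilde y_t=\operatorname{clip}_{[-1,1]}\langle w_t,\bar h(x_t)\rangle,\qquad
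w_{t+1}=\Pi\big(w_t-2\gamma(\tilde y_t-y_t)\bar h(x_t)\big),
$$

where $\Pi$ projects onto the unit ball. We run the step sizes $\gamma=2^{-i}$ for $0\le i\le\lceil\log_2(4\sqrt{N\Delta T})\rceil$.

**Aggregation.** There are $K=O(\log T\cdot\log(N\Delta T))$ pairs $(L,\gamma)$. The final prediction $\hat y_t$ combines them by exponential weights, with rate $1/8$ and squared loss. We call the complete method *Spectral Renewal*.

## 6 Theoretical guarantees

For $\lambda,\beta\in(0,1]$, define

$$
\zeta=\frac{\rho\lambda\eta^4}2,\qquad
L_0(\lambda,\beta)=\Big\lceil 81\,Z^{6r}\zeta^{-2}\log\frac{3\Delta}\beta\Big\rceil
= Z^{O(r)}A^{16}\lambda^{-2}\log\frac{3\Delta}\beta .
$$

### 6.1 One generation

The first result says that selection nearly preserves any good approximation to a node, even one the algorithm cannot locate. Expectations of the two moment matrices are conditional on earlier windows.

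**Lemma 6.1 (Pointwise selection).** *Let $I$ be $(N,\lambda)$-exciting for $\mathcal C$, and suppose*

$$
\|\widehat\Sigma-\mathbb E\widehat\Sigma\|\le\zeta,\qquad \|\widehat\Omega-\mathbb E\widehat\Omega\|\le\zeta. \tag{3}
$$

*Define the linear map $a_k(g)=V^\top\mathbb E_{D_I}[g\psi]$. Then*

$$
\|a_k(g)\|\le\|g\|_{L^2(D_I)},\qquad \mathbb E_{D_I}\|h_k\|^2\le N,\qquad D_I(G_{k-1}\setminus G_k)\le\varepsilon/\Delta .
$$

*Moreover, if $c\in\mathcal C$ and $b\in\mathbb R^p$ satisfy $|\langle b,\phi\rangle-c|\le e_0$ on $G_{k-1}$, then*

$$
|\langle a_k(c),h_k(x)\rangle-c(x)|\le M\big(2e_0+\sqrt{2\rho}\,\|b\|+\eta^2\big)\qquad\text{for every }x\in G_k. \tag{4}
$$

### 6.2 Learning at arbitrary depth

Selection amplifies errors by a factor of order $M$. However, the polynomial $\pi(u)=3u^2-2u^3$ fixes $0$ and $1$ and has zero derivative at both. An error $\eta$ in one generation therefore allows $e_0=O(rA\eta^2)$ in the next. For our choice of $\eta$, the squaring outweighs the amplification.

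**Theorem 6.2 (Every excited hierarchy is learnable).** *Let $\mathcal C$ be a $(\Delta,r,A)$-hierarchy. Run $\Delta$ generations on successive disjoint windows $I_1,\dots,I_\Delta$ of length $L\ge L_0(\lambda,\beta)$, each $(N,\lambda)$-exciting for $\mathcal C$. With probability at least $1-\beta$, condition (3) holds in every generation, and the final pool has the following properties.*

1. ***Accuracy.*** *For every node $c$ and every $x\in G_\Delta$,*
$$
|\langle a_\Delta(c),h_\Delta(x)\rangle-c(x)|\le\eta\le\sqrt\varepsilon/N .
$$
2. ***Coverage.*** *Every distribution $D$ with $D\le\kappa D_{I_k}$ for all $k$ satisfies $D(G_\Delta)\ge1-\kappa\varepsilon$. In particular, a fixed covariate law gives $G_\Delta$ probability at least $1-\varepsilon$.*

**Interpretation.** For circuits of bounded fan-in, time and sample size are polynomial in $d,N,\Delta,1/\lambda,1/\varepsilon$ and $\log(1/\beta)$. Afterwards, predicting any bounded combination of gates, including the output gate, is a linear problem in dimension $N$. Accuracy holds at every trusted input, including inputs of probability zero during training. A later covariate shift can send inputs outside the trusted set, which the learner can detect, but it cannot invalidate the representation inside that set. The proofs are in Appendix B.

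### 6.3 End-to-end guarantee

Divide $\{1,\dots,T\}$ into $S$ intervals, called *regimes*. In each regime, (2) holds with its own distribution $D$ and its own $(\Delta,r,A)$-hierarchy. The values may change on every round. Let $P_T$ be the sum of $\|f_{t+1}-f_t\|_{L^2(D)}$ over consecutive rounds in the same regime.

**Theorem 6.3 (Regret against the Bayes predictor).** *Fix any $\lambda\in(0,1]$ and any power of two $L$ with $L_0(\lambda,\varepsilon)\le L\le T$. Let $J$ count the windows at scale $L$ that lie within a regime and are not $(N,\lambda)$-exciting for its hierarchy. Spectral Renewal satisfies*

$$
\sum_{t=1}^T\mathbb E\big[(\hat y_t-y_t)^2-(f_t(x_t)-y_t)^2\big]\le
\underbrace{4(2S+J)\Delta L}_{\text{finding the structure}}
+\underbrace{11\,\varepsilon T}_{\text{accuracy}}
+\underbrace{10\sqrt{NTP_T}}_{\text{tracking the values}}
+\underbrace{8\log K}_{\text{unknown scales}} .
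$$

The algorithm is not given $\lambda,L,S,J$ or $P_T$. The tracking term has the same form as the cost of weighting $N$ given trees in Amoukou et al. [2026, Theorem 4.1]. Here the algorithm also constructs the $N$ models, and the comparator is the true regression function (proof in Appendix C).

## 7 Lower bounds

### 7.1 Restart oracles fail

A *window ensemble* uses a randomized polynomial-time learner that maps a sample to an efficiently computable predictor with values in $[-1,1]$. Its pool may hold polynomially many runs on every interval of past rounds. A run receives its examples in stream order if its interval contains no change of $\theta_t$, and in uniformly random order otherwise.

The ensemble predicts with a linear combination of the pool whose weights have polynomially bounded $\ell_1$ norm. The weights are chosen before $x_t$ is seen, and may use unlimited computation and knowledge of the circuit. This class contains every efficient restart oracle, and every such weighting of order-invariant batch learners trained on sliding windows.

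**Theorem 7.1 (Separation from restarts).** *Assume one-way functions exist. There is a polynomial $m=m(d)$ with the following property. For every polynomial $n(d)\ge8m$, there is a random stream of the form (2), with uniform inputs, an $m$-gate circuit of fan-in two, and values that stay constant for about $n$ rounds at a time, such that as $d\to\infty$:*

*(a) for every polynomial horizon, every window ensemble has expected excess squared loss at least $1/4-o(1)$ on every round;*

*(b) for every sufficiently large polynomial horizon, Spectral Renewal runs in polynomial time and has average expected excess loss $o(1)$.*

On these streams, an efficient learner has to use the order of the examples across change points.

### 7.2 Degree and covariate drift

A *statistical-query learner* may request $\mathbb E\,\omega(x_t,y_t)$, for any round $t$ and any $[-1,1]$-valued $\omega$, up to an adversarial error $\tau$. Our renewal rule fits this model, since $\mathbb E\widehat\Sigma$ and $\mathbb E\widehat\Omega$ are determined by single-round expectations. Say that a learner *succeeds* if, given any round $t$, it outputs $g$ with $\mathbb E(g(x_t)-f_t(x_t))^2<1/9$ with probability at least $1/2$.

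**Theorem 7.2 (Two barriers).** *Let $1\le r\le d$ and $2\le k\le d$. Each family below has $\Gamma_I\succeq\mathrm{Id}/20$ on all windows of length at least $96N$.*

*(a) There is a family of the form (2), with $N=2$ and a $(1,r,3^r)$-hierarchy, on which success with $q$ queries requires $q\tau^{-2}+36\ge\frac12(d/r)^r$.*

*(b) There is a family in which $f_t$ is a depth-$k$ tree with $N=2^k$ drifting leaf values, and the covariate density varies over time within $[\frac12,\frac32]$ times the uniform density, on which success requires $q\tau^{-2}+36\ge\frac12(d/k)^{\lfloor k/2\rfloor}$.*

By (a), the exponent $O(r)$ in Theorem 6.2 has the right order for statistical-query algorithms. By (b), mild covariate drift can cancel the information in the drift of the values. This is why Definition 3.2 refers to the joint laws.

## 8 Application to circuits, forests, and automata

**Corollary 8.1.** *Let $D$ be arbitrary, and let $c_1,\dots,c_m$ in (2) be any of the following:*

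- *the gates of a circuit of fan-in two;*
- *the leaf indicators of an ensemble of decision trees of arbitrary depth;*
- *the outputs of Boolean trees of constant depth, each splitting on inputs and on earlier outputs.*

*Let their values drift as in Proposition 3.3(b). For $T\ge\operatorname{poly}(d,m,1/\sigma,1/\nu,1/\varepsilon)$, Spectral Renewal runs in polynomial time and has average expected excess loss at most*

$$
13\varepsilon+10\sqrt{m\,\mathbb EP_T/T}.
$$

*If $\mu_t$ is constant, the last term is at most $15m\sqrt{\sigma\nu}$.*

For forests, only the leaf values need to drift. The proof is in Appendix C.

**Automata.** Suppose a deterministic machine with $m$ states reads $x_t\sim D$ bit by bit. After each bit it emits a noisy output whose mean is the current value of its state. The indicators of being in a given state after $i$ bits form a $(d,2,3m)$-hierarchy with $N=dm$ nodes.

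Divide each window into $d$ equal parts, and use the $i$th output as $y_t$ in part $i$. Suppose the lagged matrix of the $m$ state values is at least $\lambda_0\mathrm{Id}$ on each part, with $\lambda_0\le1$. Pairs within parts contribute at least $(L/d-1)\lambda_0\mathrm{Id}$ to $(L-1)\Gamma_I$. Each of the $d-1$ remaining pairs contributes a matrix of norm at most $m$. Hence the window is $(dm,\lambda_0/(2d))$-exciting once $L\ge4d^2m/\lambda_0$, and Theorem 6.2 learns a representation of all states in polynomial time.

## 9 Conclusion

Nondegenerate drift in the values of a circuit makes its gates learnable in polynomial time, whatever the depth or the input distribution. Renewal that builds on incumbents can therefore succeed where every efficient restart oracle fails.

The result has limits. Its polynomial is far too large for direct use. The splits come from a known finite list, the drift must have bounded rank and excite every node, and the output is a polynomial network rather than the original circuit. Threshold gates of unbounded fan-in and constant levels of misspecification remain open.

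## A Excitation

*Proof of Proposition 3.3.* (a) Put $v_j=\mathbb E_D[c_jg]$. Then $\Lambda_t(g)=\langle\theta_t,v\rangle$, so the functionals span at most $N$ dimensions. The left side of (1) equals $v^\top\Gamma_Iv\ge\lambda_0\|v\|^2$. Cauchy–Schwarz gives $(\mathbb E_D[cg])^2\le s\|v\|^2$ for every node.

(b) For any vectors $u,u'$,

$$
\operatorname{sym}(uu'^\top)=\tfrac14(u+u')(u+u')^\top-\tfrac14(u-u')(u-u')^\top .
$$

Since $\mathbb E\xi_t=0$ and $\mathbb E\xi_t\xi_{t+1}^\top=(1-2\nu)\sigma^2\mathrm{Id}$, it follows that $\mathbb E\Gamma_I\succeq(\sigma^2/4)\mathrm{Id}$.

The chain $\xi_t$ is reversible, and its transition operator has norm $1-2\nu$ on mean-zero functions. Each entry of $\operatorname{sym}(\theta_t\theta_{t+1}^\top)$ is a function of $(\xi_t,\xi_{t+1})$ bounded by one. Its covariance with the same entry $i\ge1$ rounds later is therefore at most $(1-2\nu)^{i-1}$. Summing over entries and lags,

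$$
\mathbb E\|\Gamma_I-\mathbb E\Gamma_I\|_F^2\le\frac{N^2(1+1/\nu)}{L-1}\le\frac{3N^2}{\nu L}.
$$

Markov's inequality at deviation $\sigma^2/8$ completes the proof. □

## B Analysis of renewal

### B.1 Proof of Lemma 6.1

Expectations over $x$ are under $D_I$. Let $\Sigma=\mathbb E\widehat\Sigma=\mathbb E[\phi\phi^\top]$ and $H=\mathbb E[\psi\psi^\top]=W\Sigma W$.

**Norms and coverage.** Since $\zeta\le\rho$, condition (3) gives

$$
\Sigma\preceq W^{-2}\preceq\Sigma+2\rho\,\mathrm{Id},\qquad\text{and hence}\qquad 0\preceq H\preceq\mathrm{Id}. \tag{5}
$$

For a unit vector $u$, Cauchy–Schwarz gives $\mathbb E[g\langle u,\psi\rangle]\le\|g\|_{L^2}\sqrt{u^\top Hu}$. Therefore

$$
\|\mathbb E[g\psi]\|\le\|g\|_{L^2}, \tag{6}
$$

which bounds $\|a_k(g)\|$. Also $\mathbb E\|\psi\|^2=\operatorname{tr}H\le p$ and $\mathbb E\|h_k\|^2=\operatorname{tr}(V^\top HV)\le N$. By Markov's inequality, each of the two tests defining $G_k$ fails with probability at most $\varepsilon/(2\Delta)$.

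**Selection keeps every node.** Let $C=W(\mathbb E\widehat\Omega)W$ and $\widehat C=W\widehat\Omega W$. By independence of the rounds,

$$
C=\frac1{L-1}\sum_{t,t+1\in I}\operatorname{sym}\big(\Lambda_t(\psi)\Lambda_{t+1}(\psi)^\top\big),
$$

where $\Lambda_t$ acts coordinatewise. The vectors $\Lambda_t(\psi)$ span at most $N$ dimensions, so $C$ has rank at most $N$.

Fix a node $c$ and put $z=\mathbb E[c\psi]$. Applying (1) to $g=\langle u,\psi\rangle$ gives

$$
u^\top Cu\ge\lambda\langle u,z\rangle^2\qquad\text{for all }u.
$$

In particular, $C\succeq0$ and its $(N+1)$st largest eigenvalue is zero.

Since $\|W\|^2\le1/\rho$, we have $\|\widehat C-C\|\le\zeta/\rho=\lambda\eta^4/2$. By Weyl's inequality, the $(N+1)$st largest eigenvalue of $\widehat C$ is at most $\lambda\eta^4/2$. Thus every unit vector $u$ orthogonal to the columns of $V$ satisfies

$$
\lambda\langle u,z\rangle^2\le u^\top\widehat Cu+\lambda\eta^4/2\le\lambda\eta^4.
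$$

Consequently,

$$
\|z-VV^\top z\|\le\eta^2. \tag{7}
$$

**The regression is close to any good approximation.** Put $w=W^{-1}b$ and $v=\langle b,\phi\rangle=\langle w,\psi\rangle$. Since $\mathbb E[v\psi]=Hw$,

$$
z-w=\mathbb E[(c-v)\psi]-(\mathrm{Id}-H)w.
$$

The map $\psi$ vanishes outside $G_{k-1}$. Applying (6) to $(c-v)\mathbf 1_{G_{k-1}}$ bounds the norm of the first term by $e_0$. For the second term, (5) gives

$$
\|(\mathrm{Id}-H)w\|^2\le w^\top(\mathrm{Id}-H)w=b^\top(W^{-2}-\Sigma)b\le2\rho\|b\|^2.
$$

Together with (7), this yields $\|VV^\top z-w\|\le\eta^2+e_0+\sqrt{2\rho}\,\|b\|$.

**From coefficients to points.** We have $\langle a_k(c),h_k(x)\rangle=\langle VV^\top z,\psi(x)\rangle$. For $x\in G_k$, both $\|\psi(x)\|\le M$ and $|v(x)-c(x)|\le e_0$ hold. Hence

$$
|\langle a_k(c),h_k(x)\rangle-c(x)|\le M\|VV^\top z-w\|+e_0.
$$

Since $M\ge1$, inequality (4) follows. □

### B.2 Proof of Theorem 6.2

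**Concentration.** Fix a generation and condition on the earlier windows. Then $\phi$ is fixed, and the trust step ensures $\|\phi(x)\|^2\le R:=Z^{3r}$ for all $x$.

Each summand of $\widehat\Omega$ has Frobenius norm at most $R$ and is independent of every summand other than its two neighbors. Thus

$$
\mathbb E\|\widehat\Omega-\mathbb E\widehat\Omega\|_F^2\le\frac{3R^2}{L-1}\le\frac{6R^2}L.
$$

Changing one round changes $\|\widehat\Omega-\mathbb E\widehat\Omega\|_F$ by at most $4R/(L-1)\le8R/L$. A function of $L$ independent variables with differences bounded by $\delta$ exceeds its mean by $u$ with probability at most $\exp(-2u^2/(L\delta^2))$ [McDiarmid, 1989].

Put $\ell=\log(3\Delta/\beta)\ge1$. Except with probability $e^{-\ell}$,

$$
\|\widehat\Omega-\mathbb E\widehat\Omega\|_F\le(\sqrt6+\sqrt{32})R\sqrt{\ell/L}\le9R\sqrt{\ell/L}\le\zeta .
$$

The same bounds apply to $\widehat\Sigma$. A union bound shows that (3) holds in all generations with probability at least $1-\beta$. The rest of the proof is deterministic on this event.

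**Coverage.** By Lemma 6.1, each set $G_{k-1}\setminus G_k$ has $D$-probability at most $\kappa\varepsilon/\Delta$. Sum over $k$.

**Accuracy.** We prove by induction on $k$ that

$$
|\langle a_k(c),h_k(x)\rangle-c(x)|\le\eta\qquad\text{for all }x\in G_k\text{ and all nodes of level at most }k. \tag{8}
$$

The claim is vacuous for $k=0$. Assume it for $k-1$, and let $c$ have level at most $k$. Every node $c'$ appearing in $Q_c$ has level at most $k-1$. Put $u_{c'}=\langle a_{k-1}(c'),h_{k-1}\rangle$. Let $v$ be obtained from $Q_c$ by replacing each $c'$ with $\pi(u_{c'})$ and leaving the input bits unchanged.

We first bound the error of $v$. Since $\pi(1-u)=1-\pi(u)$, the induction hypothesis gives

$$
|\pi(u_{c'})-c'|\le3\eta^2+2\eta^3\le4\eta^2\qquad\text{on }G_{k-1}.
$$

A monomial in at most $r$ Boolean values therefore changes by at most $(1+4\eta^2)^r-1\le8r\eta^2$, where we used $4r\eta^2\le1$. Hence $|v-c|\le8rA\eta^2$ on $G_{k-1}$.

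Next we bound the coefficients of $v$. The constant $1$, each input bit, and each $u_{c'}$ are linear forms in $(1,x,h_{k-1}(x))$ with coefficient norm at most one. Pad a product of at most $3r$ such forms with copies of $1$. On $G_{k-1}$, it equals the inner product of $\phi$ with a tensor of norm at most one. The coefficients of $\pi$ have total absolute value $5$. Expanding $v$ therefore gives $v=\langle b,\phi\rangle$ on $G_{k-1}$, with $\|b\|\le5^rA$.

Finally, $\sqrt{2\rho}=\eta^2/5^r$. By (4), the error on $G_k$ is at most

$$
M(16rA+A+1)\eta^2\le18rAM\eta^2\le\eta .
$$

This proves (8). Since $M^2\ge N^2/\varepsilon$, we also have $\eta\le\sqrt\varepsilon/N$. □

## C Prediction guarantees

*Proof of Theorem 6.3.* Squared loss on $[-1,1]$ is $1/8$-exp-concave. Exponential weights therefore loses at most $8\log K$ relative to each component [Cesa-Bianchi and Lugosi, 2006, Proposition 3.1]. It suffices to analyze scale $L$ with a suitable step size. Put $n=\Delta L$, and note that $n\ge Z^2\ge N/\varepsilon^2$.

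**Exceptional cycles.** Call a cycle *regular* if it has a predecessor, both lie in one regime, and all windows of the predecessor are exciting. Each regime boundary spoils at most two cycles, so at most $2S+J$ cycles are irregular. The expected excess loss on a round equals $\mathbb E(\tilde y_t-f_t(x_t))^2\le4$. Irregular cycles thus cost at most $4(2S+J)n$.

In a regular cycle, the incumbent fails the conclusions of Theorem 6.2 with probability at most $\varepsilon$. These failures cost at most $4\varepsilon T$ in total. Now condition on a successful incumbent. The rounds of the current cycle are independent of it.

**Comparator.** Put $w_t^\star=a_\Delta(f_t)$. By linearity and Lemma 6.1,

$$
\|w_t^\star\|\le1,\qquad \|w_{t+1}^\star-w_t^\star\|\le\|f_{t+1}-f_t\|_{L^2(D)} .
$$

On the trusted set, $|\langle w_t^\star,\bar h\rangle-f_t|\le N\eta\le\sqrt\varepsilon$. Outside it, the comparator predicts zero and its error is at most one. Its expected excess loss is therefore at most $2\varepsilon$ per round.

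**Tracking.** We follow Zinkevich [2003]. Let $g_t=2(\tilde y_t-y_t)\bar h(x_t)$, so that $\mathbb E\|g_t\|^2\le16N$. Clipping ensures

$$
(\tilde y_t-y_t)\big(\langle w_t,\bar h(x_t)\rangle-\tilde y_t\big)\ge0.
$$

Convexity and nonexpansiveness of the projection then give

$$
\begin{aligned}
(\tilde y_t-y_t)^2-\big(\langle w_t^\star,\bar h(x_t)\rangle-y_t\big)^2
&\le\langle g_t,w_t-w_t^\star\rangle\\
&\le\frac{\|w_t-w_t^\star\|^2-\|w_{t+1}-w_t^\star\|^2}{2\gamma}+\frac\gamma2\|g_t\|^2 .
\end{aligned}
$$

The squared distance at the start of a cycle is at most one. Moving the comparator by $\delta$ changes a squared distance by at most $4\delta$. There are at most $T/n$ regular cycles. With $X=T/n+4P_T$, the total expected tracking cost is at most

$$
\frac X{2\gamma}+8\gamma NT.
$$

The minimizer $\sqrt{X/(16NT)}$ lies in $[1/(4\sqrt{N\Delta T}),\,3/4]$, because $T/n\le X\le9T$. Some grid value is within a factor of two of it. For that value, the cost is at most

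$$
5\sqrt{NTX}\le5\varepsilon T+10\sqrt{NTP_T}.
$$

Adding the contributions proves the theorem. □

*Proof of Corollary 8.1.* Take $N=\Delta=m$. Circuits of fan-in two have $r=2$ and $A=9$. Stacked trees of depth $r$ have degree $r$ and $A=3^r$. In both cases, Proposition 3.3(a) applies with $s=1$.

For a forest, use the indicators of all tree nodes. Each non-root indicator is its parent's indicator times $x_i$ or $1-x_i$, so $r=A=2$. Each indicator is also a sum of at most $m$ leaf indicators, so $s=m$.

In all cases take $\lambda=\sigma^2/(8m)$. Choose a power of two $L\ge L_0(\lambda,\varepsilon)$ with $L\ge768m^3/(\nu\sigma^4\varepsilon)$. Proposition 3.3(b) gives $4\Delta L\,\mathbb EJ\le\varepsilon T$. Apply Theorem 6.3 with $S=1$, conditionally on the drift, and average using Jensen's inequality. For polynomially large $T$, we have $8\Delta L+8\log K\le\varepsilon T$. If $\mu_t$ is constant, then $\mathbb EP_T\le2\sigma\nu mT$. □

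## D Lower bounds

### D.1 Proof of Theorem 7.1

One-way functions imply pseudorandom functions [Håstad et al., 1999, Goldreich et al., 1986]. Thus there is a keyed family $F:\{0,1\}^d\to\{\pm1\}$, computable in polynomial time, that no polynomial-time oracle algorithm distinguishes from a random function with non-negligible advantage.

Draw a key, and compute $F$ by a circuit of fan-in two with $m\ge d$ gates, including $(1+F)/2$ and $(1-F)/2$. Let $\theta^\star$ give these two gates values $1/2$ and $-1/2$, and all other gates value zero.

**The stream.** Divide time into blocks of $b=2mn$ rounds, and put $\sigma=1/(4b)$. In each block, draw $b$ independent uniform symbols from $\{\pm e_1,\dots,\pm e_m\}$ and *sort* them in a fixed order. If $s_t$ is the resulting symbol at round $t$, set $\theta_t=\theta^\star+\sigma s_t$. Inputs are uniform, and $y_t\in\{\pm1\}$ has conditional mean $f_t(x_t)$. Thus $f_t=F/2\pm\sigma c_j$ for some gate $c_j$.

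**Part (a).** Let $\mathcal P$ be the law of an example with uniform input and conditional mean $F/2$. Fix a polynomial-time learner and a constant $C$. Given polynomially many independent examples from $\mathcal P$, the learner outputs $g$ with $|\mathbb E_x[gF]|\ge d^{-C}$ with only negligible probability, uniformly over sample sizes up to the horizon. Otherwise, a distinguisher could guess the sample size, simulate the examples with its oracle, and test the correlation on fresh inputs. A random function passes that test with negligible probability.

Now condition on the key. Given its symbol, an example of the stream has density at most $1+2\sigma$ relative to $\mathcal P$. Any fixed set of at most $2b$ rounds, taken in order, therefore has density at most $(1+2\sigma)^{2b}\le e$ relative to independent draws from $\mathcal P$.

The *multiset* of examples in a complete block has exactly the law of $b$ independent draws from $\mathcal P$. Indeed, sorting does not change the multiset, and averaging over one symbol gives $\mathcal P$. An interval consists of complete blocks and at most $2b$ other rounds, and different blocks are independent. Hence every randomly shuffled interval also has density at most $e$.

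A given symbol is absent from a given block with probability at most $e^{-n}$. Except with negligible probability, every block boundary is therefore a change point, and every run that uses stream order has at most $b$ examples.

There are polynomially many runs on shuffled intervals and on ordered intervals of length at most $b$. By the density bounds and a union bound, all of them have correlation at most $d^{-C}$ with $F$, except with negligible probability. Choose $C$ larger than the exponent bounding the ensemble's weights. Its predictor $g_t$ then satisfies

$$
\|g_t-f_t\|_{L^2}\ge|\mathbb E_x[(g_t-f_t)F]|\ge\tfrac12-\sigma-o(1).
$$

Since $x_t$ is fresh and uniform, (a) follows.

**Part (b).** Suppose a window has $k\ge12$ complete blocks that contain neither of its endpoints. It meets $k+2$ blocks, so $L\le(k+2)b$. It contains at most $2m(k+2)$ changes of $\theta_t$, each of squared norm at most $4\sigma^2$.

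Let $X_i$ be the average of $\theta_t\theta_t^\top$ over the $i$th of the $k$ blocks. The identity

$$
\operatorname{sym}(uu'^\top)=\tfrac12(uu^\top+u'u'^\top)-\tfrac12(u-u')(u-u')^\top
$$

gives

$$
(L-1)\Gamma_I\succeq b\Big(\sum_{i=1}^kX_i-\frac{2\sigma^2(k+2)}n\,\mathrm{Id}\Big).
$$

The $X_i$ are independent, with $\|X_i\|_F\le1$ and $\mathbb EX_i\succeq(\sigma^2/m)\mathrm{Id}$. By Chebyshev's inequality, their average is at least $\frac{7\sigma^2}{8m}\mathrm{Id}$ except with probability $64m^2/(\sigma^4k)$. On that event, $n\ge8m$ and $k\ge12$ imply $\Gamma_I\succeq\frac{\sigma^2}{2m}\mathrm{Id}$.

Apply Proposition 3.3(a) and Theorem 6.3 with $N=\Delta=m$, $\varepsilon=1/d$, and $\lambda=\sigma^2/(2m)$. A polynomially large $L$ makes each window exciting except with probability $\varepsilon/m$. Since $P_T\le2\sigma T$, the average excess loss for a sufficiently large polynomial $T$ is at most $O(\varepsilon)+5/\sqrt n=o(1)$. □

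### D.2 Proof of Theorem 7.2

We use the Fourier argument of Blum et al. [1994]. Write $\chi_B(x)=\prod_{i\in B}(1-2x_i)$. Labels lie in $\{\pm1\}$, and densities are relative to the uniform law on $(x,y)$. Each stream cycles through a list of laws and holds each for eight rounds. The list depends on a uniformly random secret set $\mathcal S\subseteq\{1,\dots,d\}$.

**The laws for (a).** Take $|\mathcal S|=r$ and the two nodes $(1\pm\chi_{\mathcal S})/2$. Use the values $(\frac12,-\frac12)$ and $(\frac12,\frac12)$. The densities are $1+\frac12y\chi_{\mathcal S}$ and $1+\frac12y$. The average of $\theta\theta^\top$ over the list is $\mathrm{Id}/4$.

**The laws for (b).** Take $|\mathcal S|=k$ and the complete tree on $\mathcal S$. Split each $U\subseteq\mathcal S$ into parts $U_1,U_2$ whose sizes differ by at most one. Put

$$
B=(\mathcal S\setminus U)\cup U_1,\qquad B'=(\mathcal S\setminus U)\cup U_2.
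$$

Both sets have size at least $\lfloor k/2\rfloor$, and $\chi_B\chi_{B'}=\chi_U$. For each $U$ and each sign $s$, include the law with density

$$
1+\tfrac s2\chi_B(x)+\tfrac y2\chi_{B'}(x).
$$

Its covariate density is $1+\frac s2\chi_B\in[\frac12,\frac32]$, and its regression function is $\frac23\chi_{B'}-\frac s3\chi_U$. Averaging over $s$ removes the cross terms in $\theta\theta^\top$. The average of $\chi_U(x)\chi_U(x')$ over $U$ is the indicator that $x$ and $x'$ share a leaf. Hence the average of $\theta\theta^\top$ is at least $\mathrm{Id}/9$.

**Lagged matrices.** Let the list have $\ell\le2N$ entries. At a change of law, use $\operatorname{sym}(uu'^\top)\succeq-\frac12(uu^\top+u'u'^\top)$. Each complete run then contributes at least $6\theta\theta^\top$ to $(L-1)\Gamma_I$. Each of the at most two truncated runs contributes at least $-\frac12\theta\theta^\top$.

Every entry has at least $j=L/(8\ell)-2$ complete runs, and $j\ge4$ when $L\ge96N$. Therefore

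$$
\Gamma_I\succeq\frac{6j-1}{72(j+2)}\,\mathrm{Id}\succeq\frac1{20}\,\mathrm{Id}.
$$

**Queries.** Put $k_0=r$ in (a) and $k_0=\lfloor k/2\rfloor$ in (b). Answer queries about the law $1+\frac12y$ exactly, and answer all other queries according to the uniform law. With these answers, the learner's queries and its output $g$ are independent of $\mathcal S$. We may clip $g$ to $[-1,1]$.

By Parseval's identity, each query has at most $\tau^{-2}$ Fourier coefficients exceeding $\tau$ in absolute value. The output has at most $36$ exceeding $1/6$. A fixed set of size at least $k_0$ lies in $\mathcal S$ with probability at most $(|\mathcal S|/d)^{k_0}$. Thus, except with probability

$$
(q\tau^{-2}+36)\,(|\mathcal S|/d)^{k_0}, \tag{9}
$$

none of these large coefficients has an $x$-index that is a subset of $\mathcal S$ of size at least $k_0$.

On that event, every answer is within $\tau$ of the truth. In (a), the squared error on a round with $f_t=\chi_{\mathcal S}/2$ is at least $(\frac12-\frac16)^2=\frac19$. In (b), we have $B'\ne U$ because $B$ is nonempty, so the coefficient of $\chi_{B'}$ in $f_t$ is $2/3$. The squared error is then at least $\frac12(\frac23-\frac16)^2=\frac18$.

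Success therefore requires (9) to be at least $1/2$, which gives both bounds. □
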